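# Order Six Suffices: Complete Local Equivariant Networks for Molecules and Crystals

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks for atomic structures store rotation representations of order at most $L$ at each atom and exchange them within a cutoff radius. How large $L$ must be for such a network to distinguish non-congruent structures has remained open. The best known bound is quadratic in the number of neighbors and excludes symmetric inputs. We show that, with nonlinear messages, order six suffices for every connected crystal. It also suffices for every connected finite structure outside one explicit family, the coaxial rotors, for which we determine the required order exactly. Order five does not suffice. We also find the exact order in two neighboring settings: it is $\Delta-1$ for arbitrary connected graphs of maximum degree $\Delta$, and one when there is no cutoff. A continuous network with linearly many channels attains all of these bounds.

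## 1 Introduction

An atomic structure is a finite or periodic set of labeled points in $\mathbb R^3$. The leading models for such data are *steerable* networks, in which each atom carries features that transform under rotations like spherical harmonics and passes them to the atoms within a cutoff radius (Thomas et al. 2018; Batatia et al. 2022; Brandstetter et al. 2022). The largest degree $L$ of these harmonics is the *order* of the network. It largely determines the cost, and much engineering has gone into raising it (Passaro and Zitnick 2023; Liao et al. 2024).

Theory has said little about when to stop. Dym and Maron (2021) proved universality with unbounded order and no cutoff. Joshi et al. (2023) analyzed local networks assuming that aggregation loses no information, and observed that a fixed order violates this assumption on symmetric neighborhoods. The first quantitative guarantee is due to Hordan et al. (2026). When a cutoff ball holds at most $K$ atoms, they show that order about $9K^2$ suffices, provided that neighborhoods overlap rigidly and no two ordered quadruples of atoms are congruent. The last condition fails in every crystal. This leaves two questions.

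**Question 1** Which order does a local network need to distinguish all connected structures, and for which structures must it grow with the number of neighbors?

**Question 2** Can a single continuous network of moderate size attain that order?

For Question 1 we use the idea behind the completeness theorems of Hordan et al. (2024): once a few *anchors* fix a frame, one round of aggregation reads off the coordinates of the other points. Their networks keep a feature for every pair or triple of points, so anchors are always available. In a steerable network each atom must build a frame from its own features, and symmetry can prevent this.

We show that a frame known up to a finite group is as good as an exact one. We then study the atoms that never acquire such a frame. From order six on, their neighbors are so crowded that they are closer to one another than to the atom, and therefore communicate. A descent argument confines all these atoms to one line, about which each remaining component is highly symmetric.

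For Question 2 we use a second idea of Hordan et al. (2024): width is governed by the intrinsic dimension of the input and need not grow with depth.

We prove the following.

1. For $L\ge6$, order $L$ identifies every connected crystal, and every connected finite structure that is not an *$L$-rotor* (Theorem 3.1).
2. This is sharp. Rotors are not identified at any depth or width, and order five fails on a structure that is not a rotor (Theorems 2.2 and 2.3).
3. For arbitrary connected graphs of maximum degree $\Delta$, the required order is exactly $\Delta-1$. Without a cutoff it is exactly one (Theorems 3.5 and 3.6).
4. An explicit network with $6n+22$ channels attains these bounds on all structures with at most $n$ atoms, or $n$ atoms per unit cell (Theorem 4.2).

**Disambiguation: order.** We bound the order of everything that is stored at an atom or summed over its neighbors. The message along an edge may be a nonlinear equivariant function of both endpoints, as in Brandstetter et al. (2022) and Passaro and Zitnick (2023). Tensor Field Networks and MACE use more restricted messages. Our lower bounds cover them, but we do not claim our upper bounds for them.

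### 1.1 Related Work

**Bounds on the order.** The bound of Hordan et al. (2026) is proved for MACE, and to our knowledge it was also the best guarantee for the larger class studied here. Without a cutoff their bound is quadratic in $n$. They also use two coaxial rings to prove a lower bound that weakens with depth. Our rotors generalize that example. Cen et al. (2024) showed that low-order features vanish at centers of polyhedral symmetry, which is the mechanism behind Theorem 2.3.

**Other complete models.** Features on pairs or triples of points give completeness on complete graphs (Hordan et al. 2024; Delle Rose et al. 2023) and for single atomic environments (Nigam et al. 2024). These results do not address sparse graphs or networks with atom features only.

**Generic completeness.** Sverdlov and Dym (2025) showed that vector features separate generic structures with a connected graph. Our results make no genericity assumption.

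### Mathematical Notation

A *structure* $X$ is a set of distinct points $x_i\in\mathbb R^3$ with integer labels. It is either finite or a *crystal*, meaning that it consists of finitely many orbits of a rank-three lattice of label-preserving translations. Two structures are *congruent* if a rotation and a translation carry one to the other, preserving labels.

Fix a cutoff $\rho>0$, and write $i\sim j$ if $0<\|x_i-x_j\|<\rho$. Connectivity refers to this graph. An *arc* is an ordered pair $e=(i,j)$ with $i\sim j$. We put $r_e=x_j-x_i$ and write $\mathrm{out}(i)$ for the arcs leaving $i$.

Let $W_\ell$ be the irreducible representation of $SO(3)$ of dimension $2\ell+1$, and let $W=W_0\oplus\dots\oplus W_L$. Given an axis, the complexification of $W$ is spanned by vectors of *frequency* $m\in\{-L,\dots,L\}$, on which rotation by $\theta$ acts as $e^{\mathrm im\theta}$. Consequently:

**(F)** A vector of $W$ that is fixed by a rotation of order greater than $L$ is fixed by all rotations about the same axis.

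A *network of order $L$* starts from the labels $h_i^0$ and computes

$$h_i^{t+1}=U_t\Big(h_i^t,\ \sum_{j\sim i}M_t(h_i^t,h_j^t,x_j-x_i)\Big).$$

Here $M_t$ and $U_t$ are arbitrary $SO(3)$-equivariant maps with values in direct sums of copies of $W$, called *channels*. The output is an invariant function of the average of the final features.

**Definition 1.1 (Identification).** Order $L$ *identifies* a connected structure $X$ if, for every connected $Y$ not congruent to $X$, some network of order $L$ has different outputs on $X$ and $Y$.

**Definition 1.2 (Rotor).** A finite connected structure is an *$L$-rotor* if there is a line $\Lambda$ with the following property. Deleting the points on $\Lambda$ leaves at least two connected components, and each of them is preserved, with its labels, by a rotation about $\Lambda$ of order greater than $L$.

## 2 Steerable Isomorphism Tests

We define an order-$L$ version of the geometric Weisfeiler–Leman test of Joshi et al. (2023). It runs on the disjoint union of two structures $X$ and $Y$. For any two points $i,i'$ of the union, it maintains the set $\mathcal R_t(i,i')$ of rotations that carry everything known at $i$ after $t$ rounds to everything known at $i'$.

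Initially, $\mathcal R_0(i,i')$ is $SO(3)$ if the labels agree and is empty otherwise. For arcs $e=(i,j)$ and $e'=(i',j')$, put

$$\mathcal R_t(e,e')=\{R\in\mathcal R_t(i,i')\cap\mathcal R_t(j,j'):\ Rr_e=r_{e'}\}.$$

A *message at time $t$* is a map $e\mapsto m_e\in W$ such that $Rm_e=m_{e'}$ whenever $R\in\mathcal R_t(e,e')$. The set $\mathcal R_{t+1}(i,i')$ consists of those $R\in\mathcal R_t(i,i')$ for which

$$R\sum_{e\in\mathrm{out}(i)}m_e=\sum_{e\in\mathrm{out}(i')}m_e\qquad\text{for every message }m\text{ at time }t.\tag{1}$$

These sets are compatible with composition and inversion. Two points, or two arcs, have the same *type* if their set is nonempty. Lattice translates are always related by the identity, so there are finitely many types. The test *separates* $X$ and $Y$ if some type makes up different fractions of their points. By Theorem 4.2, a network of order $L$ then separates them too.

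**Stabilizers.** The group $H_i^t=\mathcal R_t(i,i)$ consists of the rotations fixing certain vectors of $W$. It is closed, so it is finite, a copy of $SO(2)$ or $O(2)$, or all of $SO(3)$. If it is finite, then by (F) its elements have order at most $L$.

**Stabilization.** Suppose $X$ and $Y$ each have at most $n$ points up to lattice translation. A round that changes anything splits a type or shrinks a stabilizer. Finite stabilizers have at most $\max(60,2L)$ elements, so each stabilizer shrinks $O(\log(L+2))$ times, and at most eight times if $L\le30$. Thus the test is stable after $O(n\log(L+2))$ rounds, and after $18n$ rounds if $L\le30$. We write $\mathcal R$ and $H_i$ for the stable sets.

**Basic messages.** Fix an arc $e_0$ and let $S=\mathcal R_t(e_0,e_0)$. Each $w\in W$ fixed by $S$ defines a message: set $m_e=gw$ for $g\in\mathcal R_t(e_0,e)$, and $m_e=0$ on the other types. Every message is a sum of these. Taking $w\in W_0$ shows that points of the same type at time $t+1$ have equally many outgoing arcs of each type at time $t$.

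If $S$ is finite, let $A(i)$ be the disjoint union of the sets $\mathcal R_t(e_0,e)$ over $e\in\mathrm{out}(i)$. Applying (1) to the basic message of $\sum_{s\in S}sw$ gives

$$R\sum_{g\in A(i)}gw=\sum_{g\in A(i')}gw\qquad\text{for all }w\in W,\ R\in\mathcal R_{t+1}(i,i').\tag{2}$$

### 2.1 Anchors with Finite Symmetry

A point with a finite stabilizer reads off its whole neighborhood, however many neighbors it has.

**Lemma 2.1 (Anchors).** *Let $H_i^t$ be finite and let $R\in\mathcal R_{t+1}(i,i')$. For every $e_0\in\mathrm{out}(i)$ there is $e'\in\mathrm{out}(i')$ with $R\in\mathcal R_t(e_0,e')$.*

*Proof.* We first check that the complexification of $W$ contains every irreducible representation of $H=H_i^t$.

If $H$ is cyclic or dihedral with a main axis of order $k$, then $k\le L$. The frequencies $1,\dots,k$ give all characters of the cyclic group. In the dihedral case, a vector of such a frequency and its image under a flip span the induced representation, and every irreducible representation occurs in one of these.

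The tetrahedral, octahedral and icosahedral groups fix no nonzero vector of $W_1\oplus W_2$, so they occur only if $L\ge3$. The spaces $W_0,W_1,W_2,W_3$ restrict to $1,\ 3,\ 2+3',\ 1'+3+3'$ for the octahedral group and to $1,\ 3,\ 5,\ 3'+4$ for the icosahedral group. These lists contain all the irreducible representations. The tetrahedral case follows by restriction from the octahedral one.

Now $A(i)$ and $R^{-1}A(i')$ are subsets of $H$. By (2), their sums in the group algebra of $H$ act identically on $W$, hence in every irreducible representation. So the two sets are equal. The first contains the identity, and therefore $R\in A(i')$. $\square$

### 2.2 What Can a Fixed Order Miss?

Two obstructions limit any completeness theorem.

**Theorem 2.2.** *Order $L$ does not identify any $L$-rotor in which no two points are at distance exactly $\rho$.*

**Theorem 2.3.** *There is a connected structure with $73$ points that is not an $L$-rotor for any $L\ge1$ and is not identified by order five.*

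In the first case, one component can be turned about the axis without changing what the axis receives. The condition on distances ensures that a small turn creates no new edge. In the second case, twelve arms attached to an icosahedral hub can be twisted simultaneously. Both proofs are in Appendix A.

## 3 Order Six Is Complete Outside Rotors

From order six on, rotors are the only obstruction.

**Theorem 3.1.** *Let $L\ge6$, and let $X$ be a connected crystal, or a connected finite structure that is not an $L$-rotor. If $Y$ is connected and some point of $Y$ has the same stable type as some point of $X$, then $X$ and $Y$ are congruent. In particular, order $L$ identifies $X$.*

The case of a single point is immediate, so assume that every point has a neighbor. Call a point $j$

- *anchored* if $H_j$ is finite;
- *axial* if $H_j$ is a copy of $SO(2)$ or $O(2)$;
- *isotropic* if $H_j=SO(3)$.

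The *axis* of an axial point $j$ is the line through $x_j$ about which the identity component of $H_j$ rotates. A *body* is a connected component of the set of anchored points. We write $\bar B$ for a body $B$ together with its neighbors.

A rigid motion $g$ with rotation part $R$ *matches* a point $k$ if $g(x_k)$ is the position of a point $k'$ with $R\in\mathcal R(k,k')$. The target is $X$ itself in the lemmas below, and $Y$ in the proof of the theorem. By Lemma 2.1, a motion that matches an anchored point matches all its neighbors. Applying this along paths, and to the inverse motion, gives:

**(B)** A motion that matches one point of a body $B$ matches all of $\bar B$ and maps $B$ onto a body.

**Lemma 3.2 (Rings).** *Let $j$ be axial, and let $k\sim j$ be anchored or off the axis of $j$. Then $k$ is off that axis, and it is matched by two rotations $\gamma_1,\gamma_2$ about the axis such that $\gamma=\gamma_1^{-1}\gamma_2$ has angle in $(0,2\pi/(L+1)]$. Moreover,*

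$$0<\|\gamma_1x_k-\gamma_2x_k\|\le0.87\,\|x_k-x_j\|.\tag{3}$$

*If $k$ lies in a body $B$, then $\gamma$ matches all of $\bar B$ and preserves $B$.*

*Proof.* Take $e_0=(j,k)$. Either hypothesis makes $S=\mathcal R(e_0,e_0)$ finite. By (2), the vector $\sum_{g\in A(j)}gw$ is fixed by $H_j$ for every $w$.

Let $w$ have frequency $m\in\{1,\dots,L\}$ about the axis. The elements of $H_j$ that reverse the axis send $w$ to frequency $-m$. Let $\theta_1,\dots,\theta_N$ be the angles of the other elements of $A(j)$, which include the identity. The frequency-$m$ component of the sum vanishes, so

$$\sum_{a=1}^N e^{\mathrm im\theta_a}=0\qquad(m=1,\dots,L).$$

The angles are distinct, so the Vandermonde determinant forces $N\ge L+1$. Each of these $N$ rotations about the axis matches $k$.

If $k$ were on the axis, they would all belong to $H_k$. Then $H_k$ would be infinite by (F), contrary to the hypothesis. So $k$ is off the axis. Two of the angles differ by at most $2\pi/(L+1)$, and (3) follows from $2\sin(\pi/7)<0.87$.

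Finally, suppose $k\in B$. By (3) the two images of $k$ are adjacent, so they lie in one body. By (B), both $\gamma_1$ and $\gamma_2$ map $B$ onto that body, which gives the last claim. $\square$

The next argument is modeled on the classical proof of the crystallographic restriction.

**Lemma 3.3 (Descent).** *Two axial points have the same axis if they are adjacent, or if they are adjacent to a common body.*

*Proof.* Call an ordered pair $(p,q)$ of axial points *oblique* if $q$ is off the axis of $p$. It suffices to exclude oblique pairs of the two kinds in the statement.

We use one observation. Let a rotation $\gamma$ with angle in $(0,\pi)$ match an axial point $q$ that is off the axis of $\gamma$. Then $q$ and $\gamma q$ form an oblique pair in one of the two orders. Otherwise the line through them would be the axis of both and would be preserved by $\gamma$, whereas $\gamma$ preserves only its own axis.

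Suppose $(p,q)$ is oblique and $p\sim q$. Lemma 3.2 gives axial points $\gamma_1q$ and $\gamma_2q=\gamma\gamma_1q$. They are adjacent by (3), and they form an oblique pair by the observation.

Suppose instead that $(p,q)$ is oblique and both points are adjacent to a body $B$. Apply Lemma 3.2 to $p$ and a neighbor of $p$ in $B$. The resulting $\gamma$ matches $q$ and preserves $B$. So $q$ and $\gamma q$ form an oblique pair adjacent to $B$.

In both cases the new pair is at distance at most $0.87\|x_p-x_q\|$. Repeating produces distinct points arbitrarily close together, which is impossible in a finite structure or a crystal. $\square$

**Lemma 3.4.** *No point is isotropic.*

*Proof idea.* The directions of the arcs of one type leaving an isotropic point form a spherical $6$-design. Joining directions less than $60^\circ$ apart divides them into at most $14$ clusters, and Lemma 2.1 makes each cluster an orbit of a finite group. One cluster is impossible because every finite rotation group has an invariant of degree between one and six. Several clusters are excluded by counting and by an area argument. The details are in Appendix A.

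*Proof of Theorem 3.1.* Points of the same type have neighbors of the same types. Since $X$ is connected, every point of $X$ is therefore matched into $Y$ by some motion. We find one motion $g$ that matches all of them. If every point is anchored, this is (B).

Otherwise, Lemmas 3.3 and 3.4 and connectivity show that all unanchored points are axial and share one axis $\Lambda$. In a crystal the unanchored points are invariant under the lattice and cannot lie on a line. So $X$ is finite.

Every body is adjacent to an axial point. By Lemma 3.2 it is preserved by a rotation about $\Lambda$ of order greater than $L$ that matches all its points. No point of a body lies on $\Lambda$, because its stabilizer would contain that rotation and be infinite by (F). Thus the bodies are exactly the components left after deleting the points on $\Lambda$. Since $X$ is not an $L$-rotor, there is at most one body.

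If there is a body $B$, choose $g$ matching $\bar B$. If there is none, choose $g$ matching any one point. It remains to show that if $g$ matches an axial point $j$, then it matches every axial neighbor $k$ of $j$.

Let $R\in\mathcal R(j,j')$ be the rotation part of $g$, and let $e=(j,k)$. An arc of the type of $e$ has vector $\pm r_e$ if it leaves $j$, and vector $\pm Rr_e$ if it leaves $j'$. By (1), the numbers of such arcs agree and their vector sums are related by $R$. So one of them, say $e'=(j',k')$, has $r_{e'}=Rr_e$. For $R'\in\mathcal R(e,e')$, the rotation $R'^{-1}R$ fixes the direction of $\Lambda$ and hence lies in $H_k$. Therefore $R\in\mathcal R(k,k')$, and $g$ matches $k$.

Thus $g$ maps $X$ into $Y$, preserving labels and degrees. Its image is closed under adjacency in the connected structure $Y$, so $g(X)=Y$. $\square$

### 3.1 Other Graphs

The proof used the cutoff through one property: a pair of points closer than some edge is itself an edge. Bond graphs need not have this property. The networks and the test are defined for any graph on the points, and congruences must then also preserve edges.

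**Theorem 3.5.** *Let $\Delta\ge3$. Among finite structures with arbitrary connected graphs, order $\Delta-1$ identifies every structure of maximum degree at most $\Delta$. Order $\Delta-2$ does not, even for cutoff graphs.*

*Proof idea.* One matched arc serves as the anchor. At most $\Delta-1$ other arcs leave the same point, and tensors of rank $\Delta-1$ recover their directions and twists.

At the other extreme, scalars and vectors suffice when all points communicate.

**Theorem 3.6.** *For finite structures and $\rho=\infty$, four rounds of the order-one test separate any two non-congruent structures.*

*Proof idea.* If any point acquires two independent vectors, Lemma 2.1 reads off the whole structure. Otherwise the directions from the centroid form a balanced configuration in the sense of Leech (1957), who classified them.

Both theorems are proved in Appendix A. Order zero is insufficient without a cutoff (Pozdnyakov and Ceriotti 2022), so the order in Theorem 3.6 is optimal.

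## 4 Networks Equivalent to the Tests

The test uses messages tailored to one pair of structures. To replace them by a fixed continuous network, we use the following case of the finite witness theorem.

**Theorem 4.1 (Amir et al. 2023).** *Let $F:\mathbb R^D\times\mathbb R^p\to\mathbb R$ be analytic. For almost every $(\theta_1,\dots,\theta_{D+1})$, every $x$ with $F(x,\theta_1)=\dots=F(x,\theta_{D+1})=0$ satisfies $F(x,\theta)=0$ for all $\theta$.*

Let $z_{ij}=(h_i^t,h_j^t,x_j-x_i)$ and $\chi_{ij}=\max(\rho^2-\|x_j-x_i\|^2,0)$. For prescribed graphs or $\rho=\infty$, put $\chi_{ij}=1$. Channel $c$ of the next layer is

$$h^{t+1}_{i,c}=\sum_{j\sim i\text{ or }j=i}\chi_{ij}\int_{SO(3)}e^{\langle a_c,\,Q^{-1}z_{ij}\rangle}\,Qb_c\;dQ,\tag{4}$$

where $a_c$ and $b_c\in W$ are parameters of that layer. This is a pointwise nonlinearity on the rotation group followed by projection to order $L$, as in spherical CNNs (Cohen et al. 2018). After $T$ layers, output coordinate $c$ is the average over $i$ of

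$$\int_{SO(3)}e^{\langle a_c,\,Q^{-1}h_i^T\rangle}\,dQ,$$

with new parameters $a_c$. The network is continuous in the positions, including where an edge crosses the cutoff.

**Theorem 4.2.** *Fix $n,L,T$. Use $6n+22$ channels in each layer and equally many outputs, with independent standard Gaussian parameters. With probability one, the following holds simultaneously for all structures $X,Y$ with at most $n$ points, or $n$ points per unit cell: the outputs on $X$ and $Y$ differ if and only if $T$ rounds of the order-$L$ test separate them.*

The proof is in Appendix A. In particular, one order-six network with $18n$ layers separates all non-congruent connected crystals with at most $n$ atoms per cell. One order-one network with four layers and no cutoff separates all non-congruent clouds of at most $n$ points.

## Future Work

The main remaining question is whether a constant order suffices when messages are linear in the sender's features, as in Tensor Field Networks and MACE. It would also be useful to classify the exceptions at orders one to five, and to replace the depth $18n$ by a multiple of the graph diameter. Finally, our results concern exact separation and do not bound how well conditioned it is near a rotor.

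## Appendix A: Proofs

### Proof of Theorem 2.2

Let $B_1,\dots,B_s$ be the components off $\Lambda$, with symmetries $\gamma_1,\dots,\gamma_s$ of order greater than $L$. Obtain $X_\varphi$ by applying to $B_1$ the rotation $R_\varphi$ about $\Lambda$. For small $\varphi$ the graph does not change. We prove two statements by induction over the layers of any order-$L$ network.

- In $X$, we have $h_{\gamma_ai}=\gamma_ah_i$ for $i\in B_a$, and the features on $\Lambda$ are fixed by all rotations about $\Lambda$.
- In $X_\varphi$, the features are $R_\varphi h_i$ on $B_1$ and $h_i$ elsewhere.

For $i\in B_a$, the inductive step follows from equivariance, because all neighbors of $i$ lie in $B_a$ or on $\Lambda$. For a point on $\Lambda$, the total message from $B_a$ is fixed by $\gamma_a$, and hence by all rotations about $\Lambda$ by (F). The messages from $\Lambda$ are also fixed by these rotations. So the full sum is fixed by them, and it does not depend on $\varphi$.

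The same reasoning applies to the sum of the final features over each $B_a$. Thus the output does not depend on $\varphi$.

The distance between a chosen point of $R_\varphi B_1$ and a chosen point of $B_2$ takes each value at most twice as $\varphi$ goes around the circle. Only finitely many distances occur in $X$, so only finitely many $X_\varphi$ are congruent to $X$. $\square$

### Proof of Theorem 2.3

By scaling, take $\rho=1.02$, and give all points the same label. Let $I$ be the icosahedral rotation group, $u$ a unit vector on a five-fold axis, and $v\perp u$ a unit vector. Let $R_\varphi$ be the rotation by $\varphi$ about $u$, and put

$$p_\varphi=1.5\,u+0.1\,R_\varphi v,\qquad X_\varphi=\{0\}\cup Iu\cup Ip_\varphi.$$

This set has $1+12+60=73$ points. Distinct points of $Iu$ are more than $1.05$ apart. The graph consists of the hub $0$ and twelve disjoint cliques, the *arms*. Each arm consists of a point of $Iu$ and a pentagon, and only the former is adjacent to the hub.

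The group $I$ fixes no nonzero vector in $W_1\oplus\dots\oplus W_5$. So in a network of order five, averaging a vector over $I$ extracts its scalar part.

We claim that at every layer the hub's feature is scalar and independent of $\varphi$, and that the features on the arm of $u$ are the images under $R_\varphi$ of those in $X_0$. The claim for the arm propagates by equivariance, since its only outside neighbor is the hub. The hub receives twelve times the scalar part of the message from $u$, and $R_\varphi$ does not change this part. Likewise, the sum of the final features depends only on their scalar parts. So the output is independent of $\varphi$.

The distance from $p_\varphi$ to a point of $Iu\setminus\{\pm u\}$ varies with $\varphi$. As in the previous proof, only finitely many $X_\varphi$ are congruent to $X_0$.

Finally, suppose that $X_0$ is a rotor with axis $\Lambda$. If the hub is off $\Lambda$, it has at least ten neighbors in its component, while every other point has at most six. Every symmetry of that component fixes the hub, which a nontrivial rotation about $\Lambda$ does not. If the hub is on $\Lambda$, some arm misses $\Lambda$ and is a component. Its symmetry forces its centroid onto $\Lambda$. Then $\Lambda$ contains that arm's point of $Iu$, a contradiction. $\square$

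### Proof of Lemma 3.4

We need two facts about the unit sphere.

First, at most $14$ points can be pairwise at least $60^\circ$ apart, because a cap of radius $30^\circ$ covers the fraction $(1-\cos30^\circ)/2>1/15$ of the sphere.

Second, a nonempty multiset over which all harmonics of degrees $1,\dots,6$ sum to zero has at least $16$ points (Delsarte, Goethals and Seidel 1977). Indeed, polynomials of degree at most three form a $16$-dimensional space on the sphere. With fewer points, a nonzero one would vanish on the multiset, and its square would have mean zero on the sphere. We call such a multiset a *design*.

Suppose there is an isotropic point. Choose a shortest arc $e_0=(j,k)$ leaving such a point, and let $\mathcal C$ be the set of arcs of its type leaving $j$. Since $H_j=SO(3)$, every message with values in $W_1\oplus\dots\oplus W_6$ sums to zero at $j$. Hence the directions of the arcs in $\mathcal C$ form a design. By the two facts, two of them are less than $60^\circ$ apart. Their endpoints $k_1,k_2$ are at distance less than $\|r_{e_0}\|$.

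**The point $k$ is anchored.** If $k$ were isotropic, the arc $(k_1,k_2)$ would contradict the choice of $e_0$. Suppose $k$ is axial. If $j$ is off its axis, Lemma 3.2 gives two isotropic points at distance less than $\|r_{e_0}\|$, with the same contradiction. If $j$ is on its axis, then the axes of $k_1$ and $k_2$ both pass through $x_j$. These axes are distinct, contradicting Lemma 3.3.

**Clusters.** Identify the arcs in $\mathcal C$ with their directions, and join two directions if they are less than $60^\circ$ apart. The endpoints of joined arcs are adjacent. Let $\mathcal C_1\ni e_0,\dots,\mathcal C_N$ be the connected components. Then $N\le14$.

Let $R\in\mathcal R(e,e')$ with $e,e'\in\mathcal C$, and let $f$ be joined to $e$. The rotation $R$ about $x_j$ matches the anchored endpoint of $e$, so it matches the endpoint of $f$. Thus $Rf\in\mathcal C$ and $R\in\mathcal R(f,Rf)$. Continuing along paths, and arguing likewise for $R^{-1}$, we see that $R$ maps the component of $e$ onto that of $e'$, with $R\in\mathcal R(f,Rf)$ throughout.

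It follows that $\Gamma=\bigcup_{e\in\mathcal C_1}\mathcal R(e_0,e)$ is a finite group. There are rotations $g_a$ with $\mathcal C_a=g_a\mathcal C_1$ such that $A(j)$ is the disjoint union of the cosets $g_a\Gamma$. By (2),

$$\sum_{a=1}^Ng_aw=0\qquad\text{for every }\Gamma\text{-fixed }w\in W_1\oplus\dots\oplus W_6.\tag{5}$$

A nonzero such $w$ exists: in degree two for cyclic and dihedral groups, four for the tetrahedral and octahedral groups, and six for the icosahedral group. Hence $N\ge2$.

If $\Gamma$ fixed a unit vector $u$, then (5) for the zonal harmonics about $u$ would make $g_1u,\dots,g_Nu$ a design with at most $14$ points. So $\Gamma$ fixes no unit vector.

**An area argument.** Let $D_a$ be the union of the directions in $\mathcal C_a$ and the short geodesics between joined directions. These sets are compact and connected. They are also disjoint, because two intersecting geodesics shorter than $60^\circ$ have endpoints less than $60^\circ$ apart.

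Each component of $S^2\setminus D_1$ is simply connected and omits at least two points, so it is conformally a disc. A finite group of conformal automorphisms of a disc has a fixed point. Thus $\Gamma$ preserves no such component. Each component therefore has a disjoint congruent copy and covers at most half of the sphere. The same holds for $D_2=g_2D_1$.

Let $F_1$ be the component of $S^2\setminus D_1$ containing $D_2$, and let $F_2$ be the component of $S^2\setminus D_2$ containing $D_1$. The set $S^2\setminus F_1$ is connected, contains $D_1$ and avoids $D_2$, so it lies in $F_2$. Hence the open sets $F_1$ and $F_2$ cover the connected sphere and must overlap. Their areas then sum to more than that of the sphere, a contradiction. $\square$

### Proof of Theorem 3.5

**Upper bound.** Let $L=\Delta-1$, and suppose the stable test does not separate $X$ and $Y$. Unless both are single points, an arc of $X$ has the type of an arc of $Y$. Say that a motion with rotation part $R$ *matches* an arc $e$ if it carries $e$ to an arc $e'$ with $R\in\mathcal R(e,e')$. It then also matches the reversed arc.

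We show that a motion matching one arc leaving $j$ matches every other arc $e_0$ leaving $j$. By connectivity it then matches all arcs of $X$. Since it preserves degrees and $Y$ is connected, it is a congruence.

Let $j'$ be the image of $j$. Let $E$ and $E'$ be the sets of arcs of the type of $e_0$ leaving $j$ and $j'$, excluding the pair already matched. Choose $g_e\in\mathcal R(e_0,e)$ for these arcs, with $g_{e_0}$ the identity. Cancelling the matched pair in (1) gives

$$\sum_{e\in E}g_ew=\sum_{e'\in E'}R^{-1}g_{e'}w\tag{6}$$

for every $w$ fixed by $S=\mathcal R(e_0,e_0)$. We may take $w$ to be a complex tensor of rank at most $L$, since these tensors decompose into orders at most $L$. Rank zero gives $|E'|=|E|\le L$.

Let $u$ be the direction of $e_0$. The tensors $u^{\otimes p}$ show that the sets $\{g_eu\}$ and $\{R^{-1}g_{e'}u\}$ have equal sums for all polynomials of degree at most $L$. Given a point of their union, the at most $2L-1$ other points can be covered by $L$ planes that avoid it, because no three points of a sphere are collinear. The product of the equations of these planes shows that the point belongs to both sets.

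So there is a bijection $e\mapsto e'$ with $R^{-1}g_{e'}=g_eP_e$, where $P_e$ is a rotation about $u$ by some angle $\theta_e$. It suffices to show that $P_{e_0}\in S$, since then $R\in\mathcal R(e_0,e_0')$.

By (F), the group $S$ either consists of all rotations about $u$, and we are done, or is cyclic of order $m\le L$. Let $\nu\in\mathbb C^3$ have frequency one about $u$, and apply (6) to $w=u^{\otimes(L-m)}\otimes\nu^{\otimes m}$. This gives

$$\sum_{e\in E}(1-e^{\mathrm im\theta_e})\,(g_eu)^{\otimes(L-m)}\otimes(g_e\nu)^{\otimes m}=0.$$

For $e\ne e_0$, the vector $g_e\nu$ is not proportional to $\nu$. Also, $g_eu$ is proportional to $u$ for at most one such $e$. Assign distinct tensor slots to the arcs $e\ne e_0$, giving a $\nu$-slot to that exceptional arc. In each slot apply a linear functional that is nonzero on the factor of $e_0$ and kills the factor of the assigned arc, if there is one. Only the term of $e_0$ survives. Hence $e^{\mathrm im\theta_{e_0}}=1$ and $P_{e_0}\in S$.

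**Lower bound.** Take $\rho=1.02$ and the points $(0,0,\pm0.5)$. Add two horizontal regular $(\Delta-1)$-gons of radius $0.1$, centered at $(0,0,\pm1.25)$. This is a $(\Delta-2)$-rotor of maximum degree $\Delta$, and Theorem 2.2 applies. $\square$

### Proof of Theorem 3.6

A finite set $U$ of unit vectors is *balanced* if, for each $u\in U$ and each angle, the vectors of $U$ at that angle from $u$ have a sum parallel to $u$. We call this set of vectors a *ring* about $u$. We use the theorem of Leech (1957), in the form given by Cohn et al. (2010): *each point of a balanced set in $\mathbb R^3$ lies on the axis of a nontrivial rotation preserving the set.*

**Reduction to balanced sets.** Suppose four rounds do not separate $X$ and $Y$. Their degrees show that they have the same size $n$. Center both at their centroids. The message $m_e=r_e$ sums to $-nx_i$, so every $R\in\mathcal R_1(i,i')$ satisfies $Rx_i=x_{i'}$. If some $H_i^3$ is finite, Lemma 2.1 gives a congruence. Assume that all of these groups are infinite.

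Let $U$ be the set of directions of the nonzero points of $X$. The *shade* of a direction is the set of pairs (radius, label) occurring on its ray. The type of a nonzero point at time two determines the shade of its ray and its angles to the other nonzero points. Thus $X$ and $Y$ have equally many directions of each shade and the same least angle between distinct directions. They also have the same labeled point at the origin, if there is one.

At time two, the map $(i,j)\mapsto x_j/\|x_j\|$, restricted to a given shade of $j$ and a given angle between $x_i$ and $x_j$, is a message. The infinite group $H_i^3$ fixes both its sum and $x_i$, so these vectors are parallel. Therefore each shade within each ring about $u$ has a sum parallel to $u$. This has three consequences:

- $U$ is balanced.
- A ring that is a symmetric pair, an equilateral triangle or a regular pentagon has a single shade.
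- Opposite corners of a rectangular ring have the same shade.

The same statements hold for $Y$.

**The set $U$ is determined.** The collinear case is immediate. Otherwise, by Leech's theorem and the classification of finite rotation groups, $U$ is a regular equatorial polygon, with or without the two poles, or one of the following polyhedral sets. They are listed as (size, least angle in degrees), and the octahedron is counted as a square with poles.

- Tetrahedral and octahedral axes: $(4,109.5)$, $(8,70.5)$, $(10,54.7)$, $(12,60)$, $(14,54.7)$, $(18,45)$, $(20,35.3)$, $(26,35.3)$.
- Icosahedral axes: $(12,63.4)$, $(20,41.8)$, $(30,36)$, $(32,37.4)$, $(42,31.7)$, $(50,20.9)$, $(62,20.9)$.

A polygonal set of size $N$ has least angle $360/N$ without poles, and $\min(90,360/(N-2))$ with poles, where then $N\ge5$. All these pairs are distinct. So, after a rotation, $X$ and $Y$ have the same set $U$.

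**The shades are constant on pieces.** We divide $U$ into *pieces*, each with a single shade.

In the polygonal case, the two neighbors of a vertex share a shade, and so do the two poles. Indeed, each of these pairs is a ring or a diagonal of a square ring. The pieces are the pair of poles and the two alternating halves of the polygon, or the whole polygon if its size is odd.

In the polyhedral case, the pieces are the tetrahedra (two for a cube), the octahedron, the cuboctahedron, the icosahedron, the dodecahedron and the icosidodecahedron. The nearest neighbors of a vertex within its piece are as follows.

| Piece | Angle | Shape |
|---|---|---|
| tetrahedron | $109.5^\circ$ | equilateral triangle |
| icosahedron | $63.4^\circ$ | regular pentagon |
| dodecahedron | $41.8^\circ$ | equilateral triangle |
| cuboctahedron | $60^\circ$ | rectangle |
| icosidodecahedron | $36^\circ$ | rectangle |

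Each of these is a full ring of $U$, because its angle does not occur between different pieces. The angles between the two tetrahedra are $70.5^\circ$ and $180^\circ$. All other angles between different pieces are, up to supplements, among $20.9$, $31.7$, $35.3$, $37.4$, $45$, $54.7$, $58.3$, $69.1$, $79.2$ and $90$ degrees.

In the first three rows, vertices with a common neighbor share a shade. The edge graphs are connected and have odd cycles, so each of these pieces has one shade.

In the last two rows, vertices two steps apart on an equatorial hexagon or decagon share a shade. Consider the equivalence relation generated by such steps. The class of a vertex is preserved by the two-step rotations along both polygons through that vertex. These rotations generate the tetrahedral or the icosahedral group, respectively, which is transitive on the piece. So these pieces also have one shade.

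An octahedral piece occurs together with a tetrahedron or a cuboctahedron. The rings at $54.7^\circ$ about the vertices of the former are alternate faces of the octahedron. The rings at $45^\circ$ about the vertices of the latter are its edges. Either family forces a single shade.

**The shades are determined.** The sizes of the pieces form a sub-multiset of one of

$$\{4,4,6,12\},\qquad\{12,20,30\},\qquad\{m/2,m/2,2\}\ \ (m\ge4\text{ even}),\qquad\{m,2\}\ \ (m\ge3\text{ odd}).$$

In each case, the size of a union of pieces determines the sizes of its pieces. Hence the shadings of $X$ and $Y$ differ at most by a permutation of pieces of equal size. Every such permutation is realized by a rotation of $U$: a quarter turn of the cube, one step of the polygon, or a permutation of the axes of the octahedron. This rotation carries $X$ to $Y$. $\square$

### Proof of Theorem 4.2

We prove by induction that, with probability one, for all $X,Y$ and all points $i,i'$ of their disjoint union,

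$$\mathcal R_t(i,i')=\{R:\ Rh_i^t=h_{i'}^t\}.\tag{7}$$

This holds for $t=0$. Assume it for $t$, so that $\mathcal R_t(e,e')=\{R:Rz_e=z_{e'}\}$. Let $\Phi_i(a,b)$ denote the right side of (4) with parameters $a,b$.

**All parameters together reproduce the test.** We claim that $R\in\mathcal R_{t+1}(i,i')$ if and only if $R\Phi_i(a,b)=\Phi_{i'}(a,b)$ for all $a,b$. The forward direction holds because the terms with $j\ne i$ form a message, and the term with $j=i$ is an equivariant function of $h_i^t$.

Conversely, assume the identity for all $a,b$. The vectors $z$ appearing in it lie on finitely many compact orbits. By the Stone–Weierstrass theorem, the identity remains true when $e^{\langle a,\cdot\rangle}$ is replaced by any continuous function $\psi$ on these orbits.

Fix one of the vectors $z_0$, a vector $w\in W_\ell$ fixed by its stabilizer, and a unit vector $b\in W_\ell$. Define $\psi(Pz_0)=\langle b,Pw\rangle$ for $P\in SO(3)$, and $\psi=0$ on the other orbits. By Schur orthogonality,

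$$\int\psi(Q^{-1}gz_0)\,Qb\,dQ=\int\langle Qb,gw\rangle\,Qb\,dQ=\frac{gw}{2\ell+1}.$$

The weight $\chi$ is positive and constant on each orbit. Taking $z_0$ from an arc therefore gives (1) for all basic messages.

Now take $z_0=z_{ii}$, whose orbit contains no vector of an arc. The choice $\ell=0$ shows that $z_{i'i'}$ lies in this orbit. Choosing for $w$ the components of $h_i^t$ then gives $Rh_i^t=h_{i'}^t$. This proves the claim.

**Few parameters suffice.** Fix the combinatorial data of $X$ and $Y$, namely their sizes, labels and edges up to lattice translation, and fix $i,i'$. There are countably many such choices. For each choice the features are analytic functions of the at most $6n$ coordinates and $18$ lattice entries, once $\chi$ is replaced by the polynomial it equals on edges.

Parametrize $R$ by the exponential map from $\mathbb R^3$ onto $SO(3)$. Apply Theorem 4.1 to $\|R\Phi_i(a,b)-\Phi_{i'}(a,b)\|^2$, with $D\le6n+21$. Almost surely, vanishing at the $6n+22$ sampled parameters implies vanishing at all parameters. This gives (7) for $t+1$. The bound on $D$ is the same at every layer, because it counts the original coordinates and not the features.

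**The output.** By (7), the types at time $T$ are the orbits of the vectors $h_i^T$. By Stone–Weierstrass again, the output averages agree for all $a$ exactly when $X$ and $Y$ have the same distribution of types. A last application of Theorem 4.1 shows that the $6n+22$ sampled outputs almost surely detect every difference. $\square$
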